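\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathcal{C}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[The exact rate of convergence of mean values]
{The exact rate of convergence of mean values in CAT(0)-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a universal factor, the largest possible tail probability
of Sturm's mean value of independent, identically distributed random variables
with support of given diameter in a CAT(0)-space. For every sample size and
every deviation, it is comparable to that of a coin tossed on a segment.
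We also prove the explicit bound $8e^{-2nr^2/D^2}$.
\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

This paper concerns the speed of convergence in the weak law of large numbers
for bounded random variables in CAT(0)-spaces (the definitions are recalled in
Subsection 2.1).

Let $(Y_i)_{i\geq1}$ be independent random variables in a CAT(0)-space $(N,d)$
with a common law $\nu$, whose support has diameter at most $D$. Write $b$ for
the barycenter of $\nu$ and $\sigma^2:=\E\,d(Y_1,b)^2$. Sturm
\cite[Theorem 4.7]{sturm} proved that the inductive mean value $s_n$ of
$Y_1,\dots,Y_n$ satisfies $\E\,d(s_n,b)^2\leq\sigma^2/n$. Funano
\cite[Theorems 1.1 and 1.2]{funano} bounded $\Prob(d(s_n,b)\geq r)$ by
\[
 4e^{4/75}e^{-nr^2/(150D^2)}\qquad\text{and}\qquad Ce^{-nr^2/(16mD^2)}
\]
in $\R$-trees and in $m$-dimensional Hadamard manifolds respectively.
Brunel and Serres \cite{bs1,bs2} obtained dimension-free bounds in all
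CAT(0)-spaces by combining Sturm's inequality with the concentration of
$d(s_n,b)$ around its expectation. For the barycenter $b_n$ of the empirical
measure, and for positive curvature bounds, see also \cite{escande,bbs}.
With the best constant in the bounded differences inequality, this method gives
\begin{equation}\label{old}
 \Prob(d(s_n,b)\geq r)\leq e^{-2n(r-\sigma/\sqrt n)^2/D^2}
 \qquad(r\geq\sigma/\sqrt n).
\end{equation}
The right-hand side exceeds Hoeffding's bound $e^{-2nr^2/D^2}$ for real
variables \cite{hoeffding} by an unbounded factor, at least
$e^{2\sigma\sqrt n\,r/D^2}$. Rio \cite{rio} improved the rate function in the
bounded differences inequality, but this does not remove the shift
$\sigma/\sqrt n$ that causes the loss.

Our first theorem removes the shift. Put
$H(q|p):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and
\[
 L(\theta):=\min_{0<p\leq1-\theta}H(p+\theta|p)\qquad(0<\theta<1).
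\]
This is Vajda's function \cite{vajda}. It satisfies Pinsker's inequality
$L(\theta)\geq2\theta^2$, and $L(\theta)=2\theta^2+O(\theta^4)$ as
$\theta\to0$.

\begin{thm}\label{main1}
Let $(Y_i)_{i\geq1}$ be independent, identically distributed random variables
in a CAT(0)-space $N$, whose law has barycenter $b$ and support of diameter at
most $D$. Let $m_n$ be either $s_n$ or $b_n$. Then, for all $n\geq1$ and
$0<r<D$,
\[
 \Prob(d(m_n,b)\geq r)\leq8e^{-nL(r/D)}\leq8e^{-2nr^2/D^2}.
\]
If $N$ is an $\R$-tree, the factor $8$ can be replaced by $2$.
\end{thm}

For $r\geq D$ the probability is zero. Our second theorem gives the exact order
of the worst case in the whole range $0<r<D$. The minimum defining $L(\theta)$
is attained at a unique point $p_\theta$ (Lemma \ref{dual}). Put
$q_\theta:=p_\theta+\theta$ and
\[
 T_n(\theta):=\frac{e^{-nL(\theta)}}{1+\theta\sqrt{n(1-q_\theta)}}.
\]

\begin{thm}\label{main2}
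There is a universal constant $C$ such that, under the assumptions of
Theorem \ref{main1}, for all $n\geq1$ and $0<r<D$,
\begin{equation}\label{upper}
 \Prob(d(m_n,b)\geq r)\leq C\,T_n(r/D).
\end{equation}
Conversely, for all such $n$ and $r$, and any two points at distance $D$ in any
CAT(0)-space, there is a law supported on these two points for which
\begin{equation}\label{lower}
 \Prob(d(m_n,b)\geq r)\geq C^{-1}T_n(r/D).
\end{equation}
\end{thm}

Thus no bound in terms of $n$, $r$ and $D$ can improve on \eqref{upper} by more
than a universal factor, even for $\R$-trees or for one fixed Hadamard manifold.
In particular, the function $L$ and the constant $2$ in the exponents of
Theorem \ref{main1} are optimal. The quantity $1-q_\theta$ is bounded away from
$0$ as long as $\theta$ is bounded away from $1$. Hence, for
$r\leq Dn^{-1/4}/2$, the worst case has the order of the Gaussian tail
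$e^{-2nr^2/D^2}/(1+\sqrt n\,r/D)$. We do not claim that the prefactors in
Theorem \ref{main1} are optimal. For a particular law of small variance, the
Bernstein-type bounds of \cite{bs2} may be smaller than ours.

For real variables, the missing factor in Hoeffding's inequality was found by
Talagrand \cite{talagrand}, and comparison with binomial tails is due to
Bentkus \cite{bentkus}. Our use of the hyperbolic cosine follows Pinelis
\cite{pinelis}. His inequality in Hilbert spaces involves the largest distance
to the mean. This distance can be close to $D$, in which case the constant in
the exponent is about $1/2$ instead of $2$. We work in the tangent cone at $b$,
as was done for empirical barycenters in \cite{lprs} and \cite{bbs}; the latter
paper obtains $\E\,d(b_n,b)^2\leq\sigma^2/n$ in this way. The new ingredients
are Lemmas \ref{key} and \ref{compare}, which use the diameter to compare one
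step of the process with a coin toss, and Claim \ref{fixed}, which shows that
the same coin can be used at every step.

\section{Preliminaries}

We write $X\lesssim Y$ if $X\leq CY$ for a universal constant $C$, and
$X\asymp Y$ if $X\lesssim Y\lesssim X$.

\subsection{Basics of CAT(0)-spaces}
The facts in this subsection can be found in \cite{bh,sturm}. A complete
geodesic space $N$ is a \emph{CAT(0)-space} if
\begin{equation}\label{cat}
 d(z,y_t)^2\leq(1-t)d(z,y_0)^2+t\,d(z,y_1)^2-t(1-t)d(y_0,y_1)^2
\end{equation}
for every point $z$ and every constant speed geodesic $(y_t)_{0\leq t\leq1}$.
Geodesics are then unique, and the midpoint of two points is a
$\frac12$-Lipschitz function of each of them. Examples are Hilbert spaces,
Hadamard manifolds and (complete) $\R$-trees.

As usual, each law is assumed to be concentrated on its support, which is
separable. The \emph{barycenter} $b$ of a law $\nu$ with bounded support is the
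unique minimizer of $z\mapsto\int d(z,y)^2d\nu(y)$. It satisfies the
\emph{variance inequality} \cite[Proposition 4.4]{sturm}
\begin{equation}\label{var}
 \int\{d(z,y)^2-d(b,y)^2\}\,d\nu(y)\geq d(z,b)^2\qquad(z\in N).
\end{equation}
The \emph{inductive mean value} is defined by $s_1:=Y_1$ and by letting $s_k$ be
the point with parameter $1/k$ on the geodesic from $s_{k-1}$ to $Y_k$.
The point $b_n$ is the barycenter of $\frac1n\sum_{i=1}^n\delta_{Y_i}$.

Assume that $N$ has more than one point. Let $\cone$ be the \emph{tangent cone}
at $b$, that is, the Euclidean cone over the completed space of directions.
Denote its vertex by $o$, and put $|y|:=d(o,y)$ and
$\langle y,z\rangle:=|y||z|\cos\angle(y,z)$, so that
\[
 d(y,z)^2=|y|^2+|z|^2-2\langle y,z\rangle .
\]
By Nikolaev's theorem \cite[Theorem II.3.19]{bh}, the completed space of
directions is CAT(1) and $\cone$ is CAT(0). The map $\Log:N\to\cone$ sends $y$
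to the vector of length $d(b,y)$ in the direction of $y$. It is $1$-Lipschitz by
angle comparison. By the first variation formula \cite[Corollary II.3.6]{bh},
the initial derivative of $d(\cdot,y)^2$ along the geodesic from $b$ to $z$ is
$-2\langle\Log z,\Log y\rangle$. The minimality of $b$, homogeneity and density
therefore give
\begin{equation}\label{centered}
 \int\langle u,\Log y\rangle\,d\nu(y)\leq0\qquad(u\in\cone).
\end{equation}

Any two points $v,y\in\cone$ lie in a convex subcone isometric to a ray, a line,
or a convex sector of the Euclidean plane. Let $v\oplus y$ be their vector sum
in this subcone, that is, twice their midpoint. Then $y\mapsto v\oplus y$ is
$1$-Lipschitz, and
\[
 |v\oplus y|^2=|v|^2+2\langle v,y\rangle+|y|^2 .
\]
Along a geodesic $(y_t)$ of $\cone$ we have
\begin{equation}\label{flat}
\begin{split}
 |y_t|^2&=(1-t)|y_0|^2+t|y_1|^2-t(1-t)d(y_0,y_1)^2,\\
 \langle u,y_t\rangle&\geq(1-t)\langle u,y_0\rangle+t\langle u,y_1\rangle
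 \qquad(u\in\cone).
\end{split}
\end{equation}
The first relation is Euclidean, and the second follows from the first and
\eqref{cat}. In particular,
$\langle u,v\oplus y\rangle\geq\langle u,v\rangle+\langle u,y\rangle$.

\subsection{Invariants of two-point measures}
For $\lambda>0$ we put $\ell:=\min\{1,\lambda\}$ and
\[
 h:=\frac{e^\lambda-1}{\lambda},\qquad
 a=a(\lambda):=\frac1\lambda-\frac1{e^\lambda-1},\qquad
 \Psi:=he^{-\lambda a}=he^{1/h-1}.
\]
The number $a(\lambda)$ is the mean of $1-u$ for the density on $[0,1]$
proportional to $e^{\lambda u}$. It decreases strictly from $1/2$ to $0$, and
$a(\lambda)=1/2-\lambda/12+O(\lambda^3)$ near $0$. From the explicit formula,
\begin{equation}\label{asize}
 a\asymp\ell/\lambda,\qquad1-2a\asymp\ell,\qquad
 |a'(\lambda)|\lesssim\ell^2/\lambda^2 .
\end{equation}
For $p\in[0,1]$ and $\tau:=\lambda(p-a)$ we have
\begin{equation}\label{mgf}
 1-p+pe^\lambda=1+p\lambda h=h(1+\tau)\leq he^\tau=\Psi e^{\lambda p},
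\end{equation}
with equality only for $p=a$. Applying this to $p$ and to $1-p$, we get, for
every $x\in\R$,
\begin{equation}\label{chord}
\begin{split}
 &(1-p)\cosh\lambda(x-p)+p\cosh\lambda(x+1-p)\\
 &\qquad\leq\Psi\cosh\lambda x-\tfrac h2e^{\lambda(x-p)}(e^\tau-1-\tau)
 \leq\Psi\cosh\lambda x .
\end{split}
\end{equation}
The next lemma is the standard duality between $L$ and $\log\Psi$.

\begin{lem}[{cf.~\cite{rio}}]\label{dual}
For each $\theta\in(0,1)$ there is $\lambda>0$ with $\theta=\lambda a(1-a)$.
For this $\lambda$, the minimizer $p_\theta$ is unique and equals $a$, and
\[
 e^{-L(\theta)}=\Psi e^{-\lambda\theta},\qquad
 q_\theta=\frac{ae^\lambda}h\asymp1,\qquad
 1-q_\theta=\frac{1-a}h,\qquad\theta\asymp\ell .
\]
\end{lem}

\begin{proof}
The continuous function $\lambda a(1-a)$ tends to $0$ as $\lambda\to0$ and to
$1$ as $\lambda\to\infty$, so $\lambda$ exists. With
$\tilde p:=pe^\lambda/(1-p+pe^\lambda)$, inequality \eqref{mgf} gives
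\[
 H(q|p)=\lambda q-\log(1-p+pe^\lambda)+H(q|\tilde p)\geq\lambda(q-p)-\log\Psi .
\]
Equality holds exactly when $p=a$ and $q=ae^\lambda/h$, and then
$q-p=\lambda a(1-a)=\theta$. The orders of $\theta$ and of $q_\theta=a+\theta$
follow from \eqref{asize}.
\end{proof}

Let $X_{n,p}$ denote a binomial random variable with $0<p<1$. We use the
standard estimates
\begin{gather}
 \max_j\Prob(X_{n,p}=j)\lesssim\frac1{\sqrt{np(1-p)}},\label{atom}\\
 \Prob(X_{n,p}=j)\asymp\frac{e^{-nH(j/n|p)}}{\sqrt{1+j(n-j)/n}}
 \quad(0\leq j\leq n),\qquad
 H(q|p)\leq\frac{(q-p)^2}{p(1-p)}.\label{stirling}
\end{gather}

\section{Proof of the main theorems}

We rescale so that $D=1$. Put $Z_i:=\Log Y_i$ and $Z:=Z_1$. Then
$\sigma^2=\E|Z|^2$, and $Z$ lies almost surely in the set $K:=\Log(\supp\nu)$,
which has diameter at most $1$. By \eqref{centered},
\begin{equation}\label{conevar}
 \E\,d(z,Z)^2\geq\sigma^2+|z|^2\qquad(z\in\cone).
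\end{equation}
In particular, $|y|^2\leq1-\sigma^2$ for $y\in K$.

\begin{lem}\label{walk}
There are $\cone$-valued random variables $V_0=o,V_1,V_2,\dots$ such that $V_k$
is a continuous function of $Y_1,\dots,Y_k$ and
\[
 |V_k|\leq|V_{k-1}\oplus Z_k|,\qquad n\,d(m_n,b)\leq|V_n| .
\]
\end{lem}

\begin{proof}
If $m_n=s_n$, take $V_k:=k\Log s_k$. Then $V_1=Z_1$. For $k\geq2$, put
$u:=\Log s_{k-1}$. By \eqref{cat} and the Lipschitz property of $\Log$,
\[
 |V_k|^2\leq k(k-1)|u|^2+k|Z_k|^2-(k-1)d(u,Z_k)^2=|V_{k-1}\oplus Z_k|^2 .
\]
If $m_n=b_n$, take $V_k:=V_{k-1}\oplus Z_k$ and put $u:=\Log b_n$.
Inequality \eqref{var} for the empirical measure gives
$n|u|^2\leq\sum_{i}\{|Z_i|^2-d(u,Z_i)^2\}$. Hence
\[
 n|u|^2\leq\sum_{i=1}^n\langle u,Z_i\rangle\leq\langle u,V_n\rangle
 \leq|u||V_n| .\qedhere
\]
\end{proof}

We now study a single step. Fix $v\in\cone$ and put
\[
 x:=|v|,\qquad R:=|v\oplus Z| .
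\]
The Lipschitz property of $\oplus$ and \eqref{centered} give
\begin{equation}\label{basic}
 |R-x|\leq|Z|\leq1,\qquad\E R^2\leq x^2+\sigma^2 .
\end{equation}

\begin{lem}\label{key}
There is $p\in[0,1]$ such that, with $c:=x-p$ and $M:=c+1$, we have
$c\leq R\leq M$ almost surely and
\begin{equation}\label{keyineq}
 \sigma^2+(1-p)^2\leq\E\delta,\qquad
 \delta:=\begin{cases}
 \min\{1,(M^2-R^2)/c\}&\text{if }c>0,\\
 1&\text{if }c\leq0.
 \end{cases}
\end{equation}
\end{lem}

\begin{proof}
Let $\rho(y):=|v\oplus y|$, a $1$-Lipschitz function with $\rho(o)=x$. As in the
classical construction of bodies of constant width, consider
\[
 K^*:=\{z\in\cone\mid d(z,y)\leq1\text{ for all }y\in K\}.
\]
This set is bounded and contains $K$ and $o$. Put $M:=\sup_{K^*}\rho$. Then
$M\geq x$, and $M-1\leq\rho\leq M$ on $K$. By \eqref{conevar},
\begin{equation}\label{star}
 \sigma^2+(\rho(z)-x)^2\leq\E\,d(z,Z)^2\leq1\qquad(z\in K^*).
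\end{equation}
Hence $p:=x+1-M$ belongs to $[0,1]$ and $\sigma^2+(1-p)^2\leq1$. This settles
the case $c\leq0$.

Suppose that $c>0$. Given $t\in(0,1)$, choose $z\in K^*$ with
$\rho(z)^2\geq M^2-t^2$. Let $y\in K$, let $z_t$ be the point with parameter $t$
on the geodesic from $z$ to $y$, and put $\kappa:=t(1-t)d(z,y)^2/2$.
By \eqref{cat}, every $y'\in K$ satisfies
\[
 d(z_t,y')\leq\sqrt{1-2\kappa}\leq1-\kappa .
\]
So the closed ball of radius $\kappa$ about $z_t$ lies in $K^*$. In a flat
subcone containing $v$ and $z_t$, move $z_t$ a distance $\kappa$ in the direction
of $v\oplus z_t$ (in any direction of the subcone if this sum vanishes).
This increases $\rho$ by $\kappa$, and therefore $\rho(z_t)\leq M-\kappa$.
On the other hand, \eqref{flat} gives
\[
 \rho(z_t)^2\geq(1-t)\rho(z)^2+t\rho(y)^2-2\kappa
 \geq(1-t)M^2-t^2+t\rho(y)^2-2\kappa .
\]
Comparing the two estimates and using $\kappa\leq t$, we obtain
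\[
 \rho(y)^2+c(1-t)d(z,y)^2\leq M^2+2t\qquad(y\in K).
\]
Consequently
\[
 d(z,Z)^2\leq\min\Big\{1,\frac{M^2-R^2+2t}{c(1-t)}\Big\}
\]
almost surely. Insert this into \eqref{star} and let $t\to0$.
\end{proof}

The numbers $p,c,M$ depend on $v$, and we keep this notation. Call a function
$F:[0,\infty)\to[0,\infty)$ \emph{admissible} if $t\mapsto F(\sqrt t)$ is convex
and nondecreasing. When $c>0$, put
\[
 \mu:=\sqrt{c^2+c+1}=\sqrt{M^2-c},\qquad\Delta_F:=F(c)+F(M)-2F(\mu).
\]
Note that $c+1/2\leq\mu\leq M$.

\begin{lem}\label{compare}
Let $F$ be admissible.

$(1)$ If $c>0$, there are $\varepsilon_1,\varepsilon_2\geq0$ such that
\begin{equation}\label{three}
 \E F(R)\leq(1-p)F(c)+pF(M)-\varepsilon_i\Delta_F\qquad(i=1,2).
\end{equation}
They satisfy $\varepsilon_1\leq\min\{p,1/2\}$ and, if $p\leq c$,
$|\sigma^2-p(1-p)|\leq5\varepsilon_2$.

$(2)$ If $c\leq0$, then $\E F(R)\leq F(0)+(4|c|+2x)(F(M)-F(0))$.

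$(3)$ In both cases, $\E F(R)\leq F(x)+4pF(M)$.
\end{lem}

\begin{proof}
(1) Define a random variable $w\in[0,1]$ by
\[
 R^2=\begin{cases}
 c^2+2Mw&\text{if }w\leq1/2,\\
 M^2-2c(1-w)&\text{if }w\geq1/2.
 \end{cases}
\]
The values $w=0,1/2,1$ correspond to $R=c,\mu,M$. With $\eta:=\min\{w,1-w\}$,
we have in both cases
\[
 \delta=1-w+\eta,\qquad R^2-\delta=c^2-1+2Mw .
\]
By \eqref{basic} and \eqref{keyineq},
$\E(R^2-\delta)\leq x^2-(1-p)^2=c^2-1+2Mp$. Thus $\E w\leq p$.
As a function of $w$, the quantity $F(R)$ is convex on $[0,1/2]$ and on
$[1/2,1]$, so
\[
 F(R)\leq(1-w)F(c)+wF(M)-\eta\Delta_F .
\]
Since $F(M)-F(c)\geq\max\{0,\Delta_F\}$, inequality \eqref{three} holds with
\[
 \varepsilon_1:=\E\eta\leq\min\{p,1/2\},\qquad
 \varepsilon_2:=\E\eta+p-\E w .
\]
We have $\E\delta=1-p+\varepsilon_2$, so \eqref{keyineq} reads
$\sigma^2\leq p(1-p)+\varepsilon_2$.

Assume now that $p\leq c$, so that $pM/c\leq2$. If $w\leq1/2$, then
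$R-c\leq Mw/c$, and hence $(R-x)^2\geq p^2-2p(R-c)\geq p^2-4w$.
If $w\geq1/2$, then $M-R\leq1-w$, and hence $(R-x)^2\geq(1-p)^2-2(1-w)$.
In both cases
\[
 (R-x)^2\geq(1-w)p^2+w(1-p)^2-5\eta .
\]
Taking expectations and using \eqref{basic}, we get
$\sigma^2\geq p(1-p)-5\varepsilon_2$.

(2) Here $M=1-|c|\leq1$, and we may assume that $M>0$. Let
$\alpha:=\E R^2/M^2\leq1$. By convexity,
$\E F(R)\leq F(0)+\alpha(F(M)-F(0))$. By \eqref{basic} and \eqref{keyineq},
\begin{equation}\label{second}
 \E R^2\leq x^2+1-(1-p)^2=1-M^2+2Mx .
\end{equation}
Therefore $\alpha=\E R^2+\alpha(1-M^2)\leq2(1-M^2)+2Mx\leq4|c|+2x$.

(3) If $c>0$, use \eqref{three} with $\varepsilon_1\leq p$ and
$-\Delta_F\leq F(M)$. If $c\leq0$, use (2) and $|c|+x=p$.
\end{proof}

From now on $\theta=r\in(0,1)$ is fixed, and $\lambda$ is given by
Lemma \ref{dual}.

\begin{proof}[Proof of Theorem \ref{main1}]
The theorem rests on the following estimate for one step.

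\begin{claim}\label{coshclaim}
For every $v\in\cone$ we have
$\E\cosh\lambda R\leq\Psi\cosh\lambda x+3(\Psi-1)$.
\end{claim}

\begin{proof}
We first show that, for every integer $k\geq1$,
\begin{equation}\label{moments}
 \E R^{2k}\leq(1-p)c^{2k}+pM^{2k}+\min\{p,1/2\}.
\end{equation}
Let $c>0$. We have $c^2+M^2+1=2\mu^2$ and $c^4+M^4+1=2\mu^4$.
Jensen's inequality for $t^{k-1}$ at the points $c^2,M^2,1$, with weights
proportional to these points, gives $c^{2k}+M^{2k}+1\geq2\mu^{2k}$.
Thus $\Delta_F\geq-1$ for $F(y)=y^{2k}$, and \eqref{three} with $i=1$ gives
\eqref{moments}.

Let $c\leq0$. If $p\geq1/2$, use $R^{2k}\leq M^{2k}\leq pM^{2k}+1/2$.
If $p<1/2$, rewrite \eqref{second} as $\E R^2\leq(1-p)c^2+pM^2+p$. This is the
case $k=1$. For $k\geq2$, since $c^2\leq p|c|=p(1-M)$, we get
\[
 \E R^{2k}\leq M^{2k-2}\E R^2\leq c^2+pM^{2k}+pM\leq pM^{2k}+p .
\]
This proves \eqref{moments}. Summing the Taylor series and using \eqref{chord},
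we obtain, with $\tau=\lambda(p-a)$,
\begin{equation}\label{excess}
 \E\cosh\lambda R-\Psi\cosh\lambda x
 \leq\min\{p,\tfrac12\}(\cosh\lambda-1)-\tfrac h2e^{\lambda c}(e^\tau-1-\tau).
\end{equation}

Suppose that $y:=e^{\lambda/3}\leq3$. The inequality $(y+1+1/y)^2\leq4(y+2)$
holds at $y=1$ and at $y=3$, and hence on $[1,3]$ by convexity.
By \eqref{mgf} at the value $1/3$, we have $\Psi\geq(y^3+2)/(3y)$. Therefore
\[
 \frac{\cosh\lambda-1}2=\frac{(y-1)^2(y+1+1/y)^2}{4y}
 \leq\frac{(y-1)^2(y+2)}y\leq3(\Psi-1),
\]
and the claim follows from \eqref{excess}.

Suppose that $e^\lambda>27$. Then $h>7$ and $\Psi\geq(h+1)/e>8/e$.
If $c>0$, we use $p(\cosh\lambda-1)\leq p\lambda h/2=(h(1+\tau)-1)/2$.
The right-hand side of \eqref{excess} is then at most
\[
 \frac h2(2+2\tau-e^\tau)-\frac12\leq h\log2-\frac12
 \leq\frac{3(h+1)}e-3\leq3(\Psi-1).
\]
If $c\leq0$, we use Lemma \ref{compare}(2) and
$\cosh\lambda M-1\leq\frac12(e^{\lambda M}-1)\leq\frac12\lambda he^{-\lambda|c|}$.
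Since $te^{-t}\leq1/e$ and $2e^{t/2}\leq\cosh t+2$, we get
\[
 \E\cosh\lambda R-1\leq h(2\lambda|c|+\lambda x)e^{-\lambda|c|}
 \leq\frac{2h}ee^{\lambda x/2}\leq\Big(\Psi-\frac1e\Big)(\cosh\lambda x+2).
\]
Hence $\E\cosh\lambda R\leq\Psi\cosh\lambda x+2\Psi+1-3/e$. This suffices,
because $\Psi>8/e>4-3/e$.
\end{proof}

Since $Z_k$ is independent of $V_{k-1}$, Lemma \ref{walk} and
Claim \ref{coshclaim} give
\[
 \E(\cosh\lambda|V_k|+3)\leq\Psi\,\E(\cosh\lambda|V_{k-1}|+3).
\]
Thus $\E\cosh\lambda|V_n|\leq4\Psi^n$, and by Markov's inequality
\[
 \Prob(d(m_n,b)\geq\theta)\leq\Prob(|V_n|\geq n\theta)
 \leq8\Psi^ne^{-n\lambda\theta}=8e^{-nL(\theta)} .
\]

Now let $N$ be an $\R$-tree. It suffices to prove Claim \ref{coshclaim} without
the term $3(\Psi-1)$. The cone $\cone$ is a union of rays at mutual angle $\pi$.
For a unit vector $u$, the variable $\xi_u:=\langle u,Z\rangle=\pm|Z|$ lies in
an interval of length $1$ and has $\E\xi_u\leq0$. So
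$\E e^{\lambda\xi_u}\leq\Psi$ by convexity and \eqref{mgf}.
Let $m:=\max\{1/2,\sup_{y\in K}|y|\}\leq1$. The points of $K$ with norm greater
than $1/2$ lie on a single ray, so some $u$ satisfies $\xi_u\in[m-1,m]$.
The chord of $\cosh\lambda t$ over this interval is nondecreasing, and its value
at $0$ is at most $\Psi$ by \eqref{chord}. Hence $\E\cosh\lambda|Z|\leq\Psi$.
Finally, if $v=xu'$ with $|u'|=1$, then $R=|x+\xi_{u'}|$ and
\[
 \E\cosh\lambda R
 =e^{-\lambda x}\,\E\cosh\lambda|Z|+\sinh(\lambda x)\,\E e^{\lambda\xi_{u'}}
 \leq\Psi\cosh\lambda x .\qedhere
\]
\end{proof}

For Theorem \ref{main2} we need a larger class of test functions. Given
$\gamma\in(0,1/2]$, let $\mathcal F_\gamma$ be the set of smooth functions
$f:\R\to(0,\infty)$ such that
\[
 (1-\gamma)\lambda f^{(j)}\leq f^{(j+1)}\leq(1+\gamma)\lambda f^{(j)}
 \qquad(j=0,1,2,3).
\]
This set is closed under translations and convex combinations. Its elements
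satisfy
\begin{equation}\label{growth}
 f^{(j)}\asymp\lambda^jf\quad(j\leq4),\qquad
 e^{\lambda s/2}\leq\frac{f(y+s)}{f(y)}\leq e^{2\lambda s}\quad(s\geq0).
\end{equation}
The function $\widehat f(y):=f(y)+f(-y)$ is admissible, because its derivative
vanishes at $0$ and is increasing and convex on $[0,\infty)$.

Let $I:=[a((1+\gamma)\lambda),a((1-\gamma)\lambda)]\subset(0,1/2)$.
By \eqref{asize},
\begin{equation}\label{interval}
 |I|\lesssim\gamma\ell^2/\lambda,\qquad\text{and}\qquad
 t\asymp\ell/\lambda,\quad1-2t\asymp\ell\quad\text{for }t\in I .
\end{equation}
The constants in \eqref{growth} and \eqref{interval} do not depend on $\gamma$.
Let $p_0$ be the point $t\in I$ that minimizes $|t(1-t)-\sigma^2|$. Unlike $p$,
it does not depend on $v$. Put
\[
 Q_tf(y):=(1-t)f(y-t)+tf(y+1-t),\qquad Q:=Q_{p_0}.
\]

\begin{proof}[Proof of Theorem \ref{main2}]
We begin by comparing one step with a toss of the coin of parameter $p_0$.

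\begin{claim}\label{fixed}
There are universal constants $\gamma\in(0,1/2]$ and $A>0$ such that, for all
$f\in\mathcal F_\gamma$ and $v\in\cone$,
\[
 \E\widehat f(R)\leq\widehat{Qf}(x)+A\{Qf(0)-f(0)\}.
\]
\end{claim}

\begin{proof}
We shall choose first a large universal constant $B\geq12$, and then $\gamma$.
The implied constants in this proof depend on neither. Since $f''$ is positive
and increasing, Taylor's formula gives
\begin{equation}\label{gain}
 Qf-f\geq\tfrac12p_0(1-p_0)^2f''\gtrsim\ell\lambda f .
\end{equation}
It follows that $Qf-f\gtrsim\ell^2Qf$. So it is enough to prove
\begin{equation}\label{goal}
 \E\widehat f(R)-\widehat{Qf}(x)\lesssim e^{4B}\ell^2Qf(0).
\end{equation}

If $\lambda\geq1$, then $p_0\asymp1/\lambda$, and
$f(x+1)\lesssim f(x+1-p_0)\lesssim\lambda Qf(x)$. Also
$f(M)\leq e^{-\lambda p/2}f(x+1)$. Lemma \ref{compare}(3) and \eqref{gain}
therefore give
\begin{equation}\label{crude}
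 \E\widehat f(R)\leq2f(x)+8pf(M)
 \lesssim\big(\lambda^{-1}+\lambda pe^{-\lambda p/2}\big)Qf(x)
 \qquad(\lambda\geq1).
\end{equation}

\emph{Case 1: $\lambda p\geq B$.} Then $\lambda\geq B$, and \eqref{crude} gives
$\E\widehat f(R)\leq Qf(x)$ if $B$ is large enough.

\emph{Case 2: $\lambda x\leq2B$.} If $\lambda\geq1$, then \eqref{goal} follows
from \eqref{crude} and $Qf(x)\leq e^{4B}Qf(0)$. If $\lambda<1$, put
\[
 S:=\max_{[0,x+1]}\widehat f\,''\lesssim e^{4B}\lambda^2f(0).
\]
We have $0\leq\widehat f\,'(x)\leq xS$. By \eqref{basic}, $|R-x|\leq1$ and
$2x(\E R-x)\leq\E R^2-x^2\leq1$. Taylor's formula now gives
$\E\widehat f(R)\leq\widehat f(x)+S$, which implies \eqref{goal}.

\emph{Case 3: $\lambda p<B$ and $\lambda x>2B$.} Then $\lambda c>B$ and $c>p$.
By the convexity and monotonicity of $f$,
\[
 f(-c)+f(-M)\geq2f(-c-1/2)\geq2f(-\mu),
\]
so $\Delta_{\widehat f}\geq\Delta_f:=f(c)+f(M)-2f(\mu)$. Moreover,
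\[
 (1-p)f(-c)+pf(-M)-f(-x)\lesssim\ell^2f(0).
\]
This follows from monotonicity if $\lambda\geq1$, and from Taylor's formula at
$-x$ if $\lambda<1$. In view of \eqref{three}, it remains to prove
\begin{equation}\label{switch}
 Q_pf(x)-Q_{p_0}f(x)\leq\varepsilon_2\Delta_f .
\end{equation}

We first show that, for $B$ large enough,
\begin{equation}\label{gap}
 \Delta_f\gtrsim\ell^2f(M).
\end{equation}
We have $\mu\leq M-c/(2M)=c+1/2+1/(2M)$. If $\lambda\geq12$, then
\[
 \lambda(M-\mu)\geq\min\{\lambda,\lambda c\}/4\geq3 .
\]
So $f(\mu)\leq e^{-3/2}f(M)\leq f(M)/4$, and \eqref{gap} holds.
If $\lambda<12$, then
\begin{gather*}
 f(c)+f(M)-2f(c+1/2)\geq f''(c)/4\gtrsim\lambda^2f(M),\\
 2\{f(\mu)-f(c+1/2)\}\leq f'(M)/M\leq2\lambda^2f(M)/B .
\end{gather*}
This gives \eqref{gap} for large $B$. We now fix $B$.

Next we study $\phi(t):=Q_tf(x)$ on $[0,1]$. The function
$g(s):=f(x+s)-f(x-s)$ is convex for $s\geq0$ and vanishes at $0$. Hence, for
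$t\geq1/2$,
\[
 \phi(1-t)-\phi(t)=(1-t)g(t)-tg(1-t)\geq0 .
\]
Thus $\phi(p)\leq\phi(p_1)$, where $p_1:=\min\{p,1-p\}$. Differentiation gives
\[
 \phi'(t)=\int_0^1(1-u-t)f''(x-t+u)\,du=(a_t-t)\int_0^1f''(x-t+u)\,du,
\]
where $a_t$ is the mean of $1-u$ for the density on $[0,1]$ proportional to
$f''(x-t+u)$. The ratio of this density to $e^{(1-\gamma)\lambda u}$ is
nondecreasing, and its ratio to $e^{(1+\gamma)\lambda u}$ is nonincreasing.
Therefore $a_t\in I$. So $\phi$ increases to the left of $I$ and decreases to the
right of $I$. Consequently $\phi(p_1)\leq\phi(p_2)$, where $p_2$ is the point of
$I$ nearest to $p_1$. By \eqref{growth} and $\lambda p<B$,
\[
 \int_0^1f''(x-t+u)\,du\lesssim\lambda\ell f(x+1)\leq e^{2B}\lambda\ell f(M).
\]
Together with \eqref{interval}, this gives
$|\phi'|\lesssim\gamma e^{2B}\ell^3f(M)$ on $I$.

The numbers $p_2(1-p_2)$ and $p_0(1-p_0)$ are the projections of $p(1-p)$ and of
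$\sigma^2$ to the interval $\{t(1-t)\mid t\in I\}$. By Lemma \ref{compare}(1),
\[
 |p_2-p_0|(1-p_2-p_0)\leq|p(1-p)-\sigma^2|\leq5\varepsilon_2 .
\]
Hence $|p_2-p_0|\lesssim\varepsilon_2/\ell$ by \eqref{interval}, and
\[
 \phi(p)-\phi(p_0)\leq\phi(p_2)-\phi(p_0)
 \lesssim\gamma e^{2B}\varepsilon_2\ell^2f(M).
\]
By \eqref{gap}, this implies \eqref{switch} when $\gamma$ is a sufficiently
small universal constant.
\end{proof}

We now prove \eqref{upper}. For $\beta\in(0,1)$, let
\[
 f_0(y):=e^{\lambda(y-n\theta)}\sech\big(\beta\lambda(y-n\theta)\big).
\]
The first four derivatives of $\sech$ are bounded in absolute value by a constant
multiple of $\sech$. So $f_0^{(j)}=\lambda^j(1+O(\beta))f_0$ for $j\leq4$, and we
can fix a universal $\beta$ for which $f_0\in\mathcal F_\gamma$.
Then $f_k:=Q^kf_0\in\mathcal F_\gamma$ for all $k$. By Lemma \ref{walk},
Claim \ref{fixed} and independence, for $0\leq k<n$,
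\[
 \E\widehat{f_k}(|V_{n-k}|)\leq\E\widehat{f_{k+1}}(|V_{n-k-1}|)
 +A\{f_{k+1}(0)-f_k(0)\}.
\]
We add these inequalities. Since $f_0\geq1$ on $[n\theta,\infty)$, we obtain
\[
 \Prob(d(m_n,b)\geq\theta)\leq\E\widehat{f_0}(|V_n|)\leq(2+A)f_n(0).
\]
Put $\tilde p:=p_0e^\lambda/(1-p_0+p_0e^\lambda)$. By \eqref{mgf} and
Lemma \ref{dual},
\[
 f_n(0)=\E f_0(X_{n,p_0}-np_0)
 \leq e^{-nL(\theta)}\,
 \E\sech\big(\beta\lambda(X_{n,\tilde p}-np_0-n\theta)\big).
\]
Since $p_0\asymp a$ and $1-p_0\asymp1-a$, we have
$\tilde p\asymp q_\theta\asymp1$ and $1-\tilde p\asymp1-q_\theta$. Also,
uniformly in $y\in\R$,
\[
 \sum_{j\in\mathbb Z}\sech(\beta\lambda(j-y))\lesssim1/\ell\asymp1/\theta .
\]
By \eqref{atom}, the last expectation is at most a universal multiple of
$1/(\theta\sqrt{n(1-q_\theta)})$. It is also at most $1$. This proves
\eqref{upper}.

We turn to \eqref{lower}. For a law on two points at distance $1$, both mean
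values are the usual averages on the segment joining these points. So it suffices
to find $t\in(0,1)$ with
\[
 \Prob\big(X_{n,t}\geq n(t+\theta)\big)\gtrsim T_n(\theta).
\]
Write $q:=q_\theta$, and recall that $p_\theta=a$.

Suppose that $\lambda\leq1$. Then $q(1-q)\asymp1$ and $\theta\asymp\lambda$.
We take $t:=a$. By Lemma \ref{dual},
\[
 \Prob(X_{n,a}=j)=e^{-nL(\theta)}e^{-\lambda(j-nq)}\Prob(X_{n,q}=j).
\]
Let $J:=\min\{\sqrt n,1/\lambda\}\geq1$. The number of integers $j\leq n$ with
$0\leq j-nq\leq J$ is $\gtrsim J$. By \eqref{stirling}, each of them has
$\Prob(X_{n,q}=j)\gtrsim n^{-1/2}$. Hence
\[
 \Prob(X_{n,a}\geq nq)\gtrsim e^{-nL(\theta)}J/\sqrt n\gtrsim T_n(\theta).
\]

Suppose that $\lambda>1$. Then $\theta\asymp1$. Put $j:=\lceil nq\rceil$,
$s:=j/n-q$ and $t:=a+s\leq1-\theta$, so that $n(t+\theta)=j$. Since
$0\leq s\leq\min\{1/n,1-q\}$, we have $ns^2\leq1-q$. Write
$H(q+u|a+u)=H(q+u|q)+G(u)$, where
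\[
 G(u):=(q+u)\log\frac q{a+u}+(1-q-u)\log\frac{1-q}{1-a-u}.
\]
Then $G(0)=L(\theta)$, and $G'(0)=0$ because $u=0$ is an interior minimum point
of $H(q+u|a+u)$. On $[0,1-q]$ we have
\[
 G''(u)=-\frac2{a+u}+\frac{q+u}{(a+u)^2}-\frac2{1-a-u}
 +\frac{1-q-u}{(1-a-u)^2}\leq\frac1{a^2}.
\]
By the second estimate in \eqref{stirling}, it follows that
\[
 nH(j/n|t)-nL(\theta)\leq\frac{ns^2}{q(1-q)}+\frac{ns^2}{2a^2}
 \leq\frac1q+\frac{1-q}{2a^2}\lesssim1+\frac{\lambda^2}h\lesssim1 .
\]
Since $n-j\leq n(1-q)$, the first estimate in \eqref{stirling} gives
\[
 \Prob(X_{n,t}=j)\gtrsim\frac{e^{-nL(\theta)}}{\sqrt{1+n(1-q)}}
 \gtrsim T_n(\theta).
\]
This proves \eqref{lower}.
\end{proof}

\end{document}
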